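\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\topm}[1]{\lVert #1\rVert_{(m)}}

\begin{document}

\title{Error and termination limits for the distributed biased min-consensus protocol under sparse moving disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bounds and early termination conditions for the distributed biased min-consensus (DBMC) protocol deteriorate linearly with the depth $L$ of the network. We study how far they can be improved when, at each instant, at most $m$ edge weights are disturbed, each by at most $u$. The disturbed edges may change arbitrarily fast, and the initial states are overestimates. For unit weights, $u<1$ and $m\le\sqrt L$, the worst-case underestimate has order $mu\sqrt L+uL\exp(-\Theta(1/(mu)))$. The lower bound holds on a bidirectional line. Thus one arbitrarily weak moving fault causes an error that grows linearly as $L\to\infty$, although no distance ever changes by more than $u$. We also find the exact worst-case amplitude threshold for early termination over graphs in which all shortest paths from a node have equally many edges. For $m=o(\sqrt L)$ it is asymptotic to $(\zeta/m)\sqrt{\pi/(2L)}$, where $\zeta$ is the path length gap. Over general graphs, the known order $\zeta/L$ cannot be improved even for $m=1$.
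\end{abstract}

\section{Introduction}

A node of a network can learn its distance to a set of sources by comparing its estimate with those of its neighbors. The distributed biased min-consensus (DBMC) protocol of Zhang and Li~\cite{zhang} does this in continuous time, and each node routes through the neighbor that currently offers the smallest value. A time-varying gain makes the undisturbed protocol converge at a pre-specified time~\cite{mo25}. This gain is unbounded, and recent work avoids the singularity by using a nonlinear feedback, again without disturbances~\cite{mo26}.

When the edge weights are disturbed with amplitude $u$, the available error bounds are $u$ times an effective diameter. Such bounds are known for the synchronous~\cite{mo19} and asynchronous~\cite{miller} discrete-time algorithms. Huang, Zhou and Mo~\cite{huang} proved them for the protocol of~\cite{mo25}, and deduced that stopping before the deadline still yields shortest paths. Their condition requires
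\begin{equation}
u<\zeta/(2L+2),\label{eq:old}
\end{equation}
where $L$ is the largest number of edges on a shortest path and $\zeta$ is the path length gap. They leave open how much it can be tightened, particularly on structured graphs.

The factor $L$ is explained by a disturbance that acts on all edges of a path at once. It is therefore natural to hope that $L$ can be replaced by $m$ if only $m$ edges are disturbed at a time. This is the uncertainty budget of Bertsimas and Sim~\cite{bertsimas}, applied at each instant as in the mobile fault model of Santoro and Widmayer~\cite{santoro}. Under this budget, the distances in the disturbed graph always stay within $mu$ of their nominal values. We show that the states of DBMC do not. For overestimated initial states, and with no limit on how fast the faults move, the results are as follows.

\begin{itemize}
\item For unit weights, $u<1$ and $m\le\sqrt L$, the worst-case underestimate has order
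\[
mu\sqrt L+uL\exp\big(-\Theta(1/(mu))\big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:line}). Hence the bound $uL$ of~\cite{huang} can be reduced by an exponentially small factor, but never to $o(L)$, even for one fault on a line. The constant in the exponent of our lower bound is very large.
\item Over graphs in which all shortest paths from a node have equally many edges, we find the exact threshold that replaces~\eqref{eq:old}. It is asymptotic to $(\zeta/m)\sqrt{\pi/(2L)}$ when $m=o(\sqrt L)$ (Theorems~\ref{thm:suff} and~\ref{thm:nec}).
\item Over general graphs, the threshold has order $\zeta/L$ already for $m=1$. If $m\to\infty$ and $m=o(\sqrt L)$, it is asymptotic to $\zeta/L$, which is only twice the value in~\eqref{eq:old} (Remark~\ref{re:thresholds}).
\end{itemize}

The proofs treat the state as the optimal cost of a random walk that tries to follow the faults. Multiscale strategies that steer a walk to a target appear in~\cite{alexander,gpz}. There the control changes the variance at no cost and the target is a single point in space-time, whereas our walk pays for each detour. Our main construction reflects the walk from a rough barrier. It draws on the singularity of parabolic measure on H\"older-$1/2$ boundaries, found by Kaufman and Wu~\cite{kaufman}, and on Stein's converse to the $L\log L$ maximal inequality~\cite{stein}. We prove the versions that we need.

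Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:main} contains the results. Section~\ref{sec:ex} evaluates the new threshold for the parameters of~\cite{huang}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}

Let $G=(V,E)$ be a finite directed graph without self-loops, with weights $w_{ij}>0$ and out-neighbor sets $\mathcal N_i$. The nodes are divided into nonempty sets $S_1$ of sources and $S_2$ of non-sources.

\begin{assumption}\label{ass:graph}
Some source can be reached from each node.
\end{assumption}

Write $p_i$ for the distance from $i$ to $S_1$. The \emph{slack} of an edge is $c_{ij}=w_{ij}+p_j-p_i\ge0$.

\begin{definition}
The true parents of $i\in S_2$ form the set $\mathcal P_i=\{j\in\mathcal N_i:c_{ij}=0\}$. The depth $L$ of $G$ is the largest number of edges on a shortest path to $S_1$. The graph has gap $\zeta>0$ if $c_{ij}\ge\zeta$ whenever $i\in S_2$ and $j\in\mathcal N_i\setminus\mathcal P_i$.
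\end{definition}

In the notation of~\cite{huang}, $L=\mathcal D(G)-1$, and the inequality $c_{ij}\ge\zeta$ is the form in which the path length gap is used there. Our examples have integer weights and $\zeta=1$.

\begin{definition}
The graph is graded if, for each node, all its shortest paths to $S_1$ have the same number of edges. It is a hop-count network if all weights equal $1$.
\end{definition}

Hop-count networks are graded, and so are graphs with unique shortest paths.

\subsection{Problem Statement}

As in~\cite{huang}, source states are constant, and for $i\in S_2$ and $0\le t<T_s$,
\begin{equation}
\dot x_i=-\eta(t)\Big(x_i-\min_{j\in\mathcal N_i}\{x_j+w_{ij}+u_{ij}(t)\}\Big).\label{eq:dbmc}
\end{equation}
The gain is $\eta(t)=\gamma+(2+2h)/(T_s-t)$, with $\gamma>0$ and $h>-1/2$. Put $e_i=x_i-p_i$ and $\chi_0=\max_ie_i(0)$.

\begin{assumption}\label{ass:init}
The initial errors satisfy $e_i(0)=0$ on $S_1$ and $e_i(0)\ge0$ on $S_2$.
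\end{assumption}

\begin{assumption}\label{ass:dist}
An integer $m\ge1$ and an amplitude $0<u<\min w_{ij}$ are given. The disturbance $\mathbf u=(u_{ij})$ is continuous. At each time, at most $m$ of its entries are nonzero, and $|u_{ij}|\le u$ for all edges.
\end{assumption}

We call such disturbances \emph{admissible}. They form a subclass of those in~\cite{huang}, so our lower bounds apply to that model too.

\begin{definition}
The worst-case underestimate $\Delta_m(G,u)$ is the supremum of $p_i-x_i(t)$ over all nodes, times, initial states and disturbances allowed above.
\end{definition}

\begin{definition}
A minimizer in~\eqref{eq:dbmc} is a current parent of $i$. Identification is correct at time $t_s$ if all current parents of every $i\in S_2$ at that time belong to $\mathcal P_i$.
\end{definition}

The change of time
\[
\tau(t)=\int_0^t\eta=\gamma t+(2+2h)\ln\frac{T_s}{T_s-t}
\]
maps $[0,T_s)$ onto $[0,\infty)$. From now on, signals are functions of $\tau$, and a prime denotes $\mathrm d/\mathrm d\tau$. Then~\eqref{eq:dbmc} becomes
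\begin{equation}
e_i'=-e_i+\min_{j\in\mathcal N_i}\{e_j+c_{ij}+u_{ij}\},\quad i\in S_2.\label{eq:err}
\end{equation}
The right side is globally Lipschitz in $e$, so solutions exist and are unique.

\section{Main Results}\label{sec:main}

Assumptions~\ref{ass:graph}--\ref{ass:dist} are in force throughout. Lemmas~\ref{lem:poisson}--\ref{lem:log} are proved in the Appendix.

\subsection{A Random Walk Representation}

Let $N_s$ be a Poisson process of rate one. A \emph{walk} $X_s$ from $i$ starts at $X_0=i$ and stops on reaching $S_1$. Until then, at each time $s$ it selects an edge leaving $X_{s-}$, using only $s$ and the history before $s$. It crosses that edge if $N$ jumps at $s$. Let $\pi_s\in\mathbb R^E$ list the probabilities with which the edges are selected at time $s$. With $\mathbf c=(c_{ij})$, the integral $\int_0^\tau\langle\pi_s,\mathbf c\rangle\dd s$ is the expected total slack of the edges crossed by time $\tau$.

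\begin{lemma}\label{lem:walk}
Every walk from $i$ satisfies
\begin{equation}
e_i(\tau)\le\Ex\,e_{X_\tau}(0)+\int_0^\tau\langle\pi_s,\mathbf c+\mathbf u(\tau-s)\rangle\dd s.\label{eq:walk}
\end{equation}
Equality holds if, at each time $s$, the walk selects a current parent for time $\tau-s$.
\end{lemma}

\begin{proof}
While the edge $(k,j)$ is selected, the process $e_{X_s}(\tau-s)$ has drift $e_j-e_k-e_k'$, evaluated at $\tau-s$. By~\eqref{eq:err}, this is at least $-c_{kj}-u_{kj}(\tau-s)$, with equality for a current parent. At a source the drift is zero. Integrate and take expectations.
\end{proof}

For a vector $a$, let $\topm{a}$ be the sum of the $m$ largest absolute values of its entries (of all of them, if there are fewer). We will use the elementary inequality
\begin{equation}
\langle a,g\rangle\le\topm{a}\max\{\|g\|_\infty,\|g\|_1/m\}.\label{eq:dual}
\end{equation}

\begin{lemma}\label{lem:real}
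For $\tau>0$ and integrable $a:[0,\tau]\to\mathbb R^E$,
\[
\sup_{\mathbf u\ \mathrm{admissible}}\int_0^\tau\langle a_s,\mathbf u(\tau-s)\rangle\dd s=u\int_0^\tau\topm{a_s}\dd s.
\]
The supremum is unchanged if $\mathbf u(\tau)$ is fixed at any value allowed by Assumption~\ref{ass:dist}.
\end{lemma}

\begin{proof}
The upper bound holds pointwise. For the converse, approximate $a$ in $L^1$ by a step function. On each step, put $\pm u$ on the $m$ entries of largest modulus, with matching signs. Ramp these values to zero near both ends of each step, and then to the prescribed value near $s=0$. The result is admissible, and the ramps can be arbitrarily short.
\end{proof}

With $e(0)=0$, the two lemmas show that every walk and every $T>0$ give a lower bound
\begin{equation}
\Delta_m(G,u)\ge\int_0^T\big(u\topm{\pi_s}-\langle\pi_s,\mathbf c\rangle\big)\dd s.\label{eq:cert}
\end{equation}
The same value is approached from any other initial state as $\tau\to\infty$. Indeed, continuing the walk along true parents after time $T$ makes the first term of~\eqref{eq:walk} tend to zero.

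Let $\rho_s(k)=\Pb(N_s=k)$ for $k\in\mathbb Z$, and let $\rho_s^{\ell}=(\rho_s(k))_{0\le k<\ell}$. This is the vector $\pi_s$ of a walk along a fixed path with $\ell$ edges. Writing $(\cdot,\cdot)$ for concatenation, define
\begin{align*}
K_m(L)&=\int_0^\infty\topm{\rho_s^L}\dd s,\\
\Gamma_m(L)&=\min\{m,2\}+\int_0^\infty\topm{(\rho_s^{L-1},\rho_s^L)}\dd s,\\
\mathcal E(\tau)&=\chi_0\,\Pb(N_\tau<L).
\end{align*}
Note that $\mathcal E(\tau)\to0$ as $\tau\to\infty$.

\begin{lemma}\label{lem:poisson}
(a) For $s>0$, both $\max_k\rho_s(k)$ and $\sum_k(\rho_s(k+1)-\rho_s(k))_+$ are at most $s^{-1/2}$. Moreover, $|\rho_s(k+1)-\rho_s(k)|\le1/s$.

(b) We have $K_m(L)\le2m\sqrt L$. If $m\le\sqrt L$, then also $K_m(L)\ge m\sqrt L/24$.

(c) If $L\to\infty$ and $m=o(\sqrt L)$, then $\Gamma_m(L)\sim m\sqrt{2L/\pi}$. For one fault,
\begin{equation}
\Gamma_1(L)=2+\sum_{k=1}^{L-1}\frac{k^k\exp(-k)}{k!}.\label{eq:gamma1}
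\end{equation}
\end{lemma}

\subsection{Error Bounds under Sparse Disturbances}

We begin with the improvement that sparsity does allow.

\begin{theorem}\label{thm:upper}
On every graph of depth $L$,
\begin{equation}
e_i(\tau)\le\mathcal E(\tau)+uK_m(L)\le\mathcal E(\tau)+2mu\sqrt L.\label{eq:over}
\end{equation}
On every hop-count network of depth $L$,
\begin{equation}
\Delta_m(G,u)\le4mu\sqrt L+25uL\exp\Big(-\frac1{2mu}\Big).\label{eq:under}
\end{equation}
\end{theorem}

\begin{proof}
For~\eqref{eq:over}, apply Lemmas~\ref{lem:walk}--\ref{lem:poisson} to a walk along a fixed shortest path.

Now let all weights be $1$. For $k\in\mathbb Z$, let $r_k(\tau)$ be the largest $|u_{ij}(\tau)|$ among edges with $p_i=k$, or zero if there is no such edge. At most $m$ of these numbers are nonzero at a time. Suppose that nonnegative functions $z_0,\dots,z_L$ satisfy
\begin{equation}
z_k'\ge-z_k+z_{k-1}+r_k,\qquad z_k-z_{k-1}\le1\label{eq:sub}
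\end{equation}
for $1\le k\le L$. For $i\in S_2$ we have $c_{ij}=p_j-(p_i-1)\ge0$, so $z_{p_j}\le z_{p_i-1}+c_{ij}$. Hence $y_i=e_i+z_{p_i}$ obeys
\[
y_i'\ge-y_i+\min_{j\in\mathcal N_i}y_j .
\]
Also, $y$ is nonnegative at time zero and on $S_1$. Gronwall's inequality for $\max_i(-y_i)_+$ gives $e_i\ge-z_{p_i}$.

The choice $z_k=uk$ recovers the bound $\Delta_m\le uL$ of~\cite{huang}. To do better, put
\[
\lambda=\min\Big\{\frac{\sqrt L}{m},\ \exp\Big(\frac1{2mu}-\frac52\Big)\Big\}.
\]
If $\lambda<1$, the right side of~\eqref{eq:under} exceeds $uL$ and we are done. Otherwise, let $\delta=(m\lambda)^{-2}$ and
\[
g_k(\tau)=\int_0^\tau\exp(-\delta s)\sum_l\rho_s(l)\,r_{k-l}(\tau-s)\dd s.
\]
Then $g_k'=-(1+\delta)g_k+g_{k-1}+r_k$. Lemma~\ref{lem:poisson}(a) gives $0\le g_k\le mu\sqrt{\pi/\delta}\le2m^2u\lambda$ and
\begin{align*}
g_k-g_{k-1}&\le u\int_0^\infty\exp(-\delta s)\min\{s^{-1/2},m/s\}\dd s\\
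&\le mu(3+2\ln\lambda),
\end{align*}
where the integral is split at $m^2$ and $1/\delta$.

Set $z_k=g_k+2uk/\lambda$. The first condition in~\eqref{eq:sub} holds because $\delta g_k\le2u/\lambda$. The second holds because $mu(5+2\ln\lambda)\le1$. Therefore $\Delta_m\le2m^2u\lambda+2uL/\lambda$. Since $2\exp(5/2)<25$, this implies~\eqref{eq:under}.
\end{proof}

The last term of~\eqref{eq:under} cannot be removed. Let $\Lambda_L$ be the line with nodes $0,\dots,L$, source $0$, and unit-weight edges in both directions between consecutive nodes. On $\Lambda_L$, a step towards the source has slack $0$, and a step away from it has slack $2$.

The idea is as follows. By occasionally stepping back, a walk can be kept behind a barrier moving at speed $1-v$. This costs about $v$ per unit time and confines the walk to about $1/v$ nodes. For a straight barrier, one fault then contributes only about $uv$ per unit time to~\eqref{eq:cert}, which does not cover the cost. We make the barrier rough on many scales. The cost keeps its order, while the gain is multiplied by the number of scales.

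Fix an integer $n\ge1$, put $v=10^{-n}$, and define
\begin{align}
\beta(s)&=11\cdot10^n+9\sum_{k=1}^n10^k\Big\lfloor\frac{s}{100^k}\Big\rfloor,\label{eq:barrier}\\
M_s&=\sup_{s'\le s}\big(N_{s'}-\beta(s')\big)_+.\notag
\end{align}
Since $\beta$ is integer-valued and nondecreasing, $M$ changes only by unit jumps at jump times of $N$. The reflected process $N_s-M_s$ lies at distance
\[
D_s=\beta(s)-N_s+M_s\ge0
\]
behind the barrier. Let $\Theta(s)$ be the sum of the $m$ largest probabilities $\Pb(D_s=x)$. For an interval $I=[s,s')$, let $A(I)=\Ex(M_{s'}-M_s)$ be the mean push of the barrier during $I$. In what follows, $T$ is a multiple of $100^n$ with $T\ge22\cdot100^n$, and $A_T=A([0,T))$.

\begin{lemma}\label{lem:barrier}
(a) For all $s\ge0$, $A([0,s))\le2vs$. Moreover, $A_T\ge T-\beta(T)\ge vT/2$.

(b) For $s\ge0$ and $d\ge m^2$,
\[
A([s,s+d))\le d\,\big(28v+196\,\Theta(s)/m\big).
\]

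(c) Let $I=[a100^k,(a+1)100^k)$ with integers $a\ge0$ and $1\le k\le n$. If $I_0$ is the first hundredth of $I$, then $A(I_0)\le A(I)/200$.
\end{lemma}

Part (c) says that the push is uneven on every scale. Part (b) says that a strong push must be preceded by a concentrated distribution. Together they give the following estimate.

\begin{lemma}\label{lem:log}
Let $n_0=\lceil\log_{10}m\rceil$ and $n=n_0+q$ with $q\ge1$. Then
\[
\int_0^T\Theta(s)\dd s\ge\frac{m}{588}\Big(\frac q{1000}-5\Big)A_T.
\]
\end{lemma}

\begin{theorem}\label{thm:line}
There are absolute constants $c_0,C_0>0$ such that, for all $0<u<1$ and $1\le m\le\sqrt L$,
\[
\Delta_m(\Lambda_L,u)\ge c_0\Big(mu\sqrt L+uL\exp\Big(-\frac{C_0}{mu}\Big)\Big).
\]
In particular, $\liminf_{L\to\infty}\Delta_1(\Lambda_L,u)/L>0$ for every $u\in(0,1)$.
\end{theorem}

\begin{proof}
Write $\Delta=\Delta_m(\Lambda_L,u)$. For the walk that goes straight from $L$ to $0$, inequality~\eqref{eq:cert} and Lemma~\ref{lem:poisson}(b) give
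\begin{equation}
\Delta\ge uK_m(L)\ge mu\sqrt L/24.\label{eq:sqrt}
\end{equation}
Put $C_0=10^7\ln10$ and $\varepsilon=\exp(-C_0/(mu))$. First suppose that $mu\le1$. We claim that
\begin{equation}
\Delta\ge uL\varepsilon/12000.\label{eq:lin}
\end{equation}
Take $q=\lceil10^7/(mu)\rceil$ and $n=n_0+q$, so that $v\ge\varepsilon/(100m)$. If $L<22\cdot100^n$, then $\sqrt L<5/v\le500m/\varepsilon$, and~\eqref{eq:lin} follows from~\eqref{eq:sqrt}.

Otherwise, let $T=100^n\lfloor L/100^n\rfloor\ge L/2$ and
\[
X_s=L-N_s+2\lceil M_s/2\rceil,\qquad0\le s\le T.
\]
At each jump of $N$, this process moves by $\pm1$, in a direction determined by the past. The quantity $L-X_s$ equals $N_s-M_s$ if $M_s$ is even, and $N_s-M_s-1$ if $M_s$ is odd. The process $N-M$ is nondecreasing, is at least $\beta(0)$ once $M>0$, and is at most $\beta(T)<T\le L$. Thus $X$ stays in $\{1,\dots,L\}$ and is a walk on $\Lambda_L$.

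Its expected total slack is $2\Ex\lceil M_T/2\rceil\le2A_T$. Each value of $D_s$ corresponds to at most two nodes, and hence to at most four edges. It follows that $\topm{\pi_s}\ge\Theta(s)/4$. By~\eqref{eq:cert} and Lemma~\ref{lem:log},
\[
\Delta\ge\Big(\frac{mu}{2352}\Big(\frac q{1000}-5\Big)-2\Big)A_T\ge2A_T.
\]
Finally, $2A_T\ge vT\ge L\varepsilon/(200m)\ge uL\varepsilon/200$. This proves~\eqref{eq:lin}.

If $mu>1$, use only $m'=\lfloor1/u\rfloor$ faults. Since $1/2\le m'u\le1$, inequality~\eqref{eq:lin} for $m'$ gives $\Delta\ge uL\exp(-2C_0)/12000$. In both cases, averaging with~\eqref{eq:sqrt} proves the theorem.
\end{proof}

\begin{remark}
The linear error also affects the route. Let $k$ be an integer with $1\le k<\Delta_m(\Lambda_L,u)$. Add to $\Lambda_L$ a separate directed chain of $L-k$ unit edges ending at the source. Add one more node, with unit edges to the start of this chain and to node $L$. Some admissible disturbance gives $x_L<L-k$ at termination. The new node then selects $L$, although every route through $L$ is at least $k$ hops too long. For $m=1$ and fixed $u$, one can take $k$ proportional to $L$ as $L\to\infty$.
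\end{remark}

\begin{remark}
We have not optimized $c_0$ or $C_0$. With the constants obtained here, the linear term in Theorem~\ref{thm:line} dominates only on extremely long lines. For small $mu$ some such delay is unavoidable, because Theorem~\ref{thm:upper} gives $\Delta_m=O(mu\sqrt L)$ whenever $L\le m^2\exp(1/(mu))$.
\end{remark}

\subsection{Thresholds for Early Termination}

We now determine how far~\eqref{eq:old} can be relaxed.

\begin{theorem}\label{thm:suff}
Let $G$ have depth $L$ and gap $\zeta$. Put $\Gamma=\Gamma_m(L)$ if $G$ is graded, and $\Gamma=L+K_m(L)+2$ otherwise. Suppose that $u\Gamma<\zeta$. Then, for every admissible disturbance, identification is correct at every $t_s$ with
\begin{equation}
\mathcal E(\tau(t_s))<\zeta-u\Gamma.\label{eq:ts}
\end{equation}
This holds for all $t_s$ sufficiently close to $T_s$.
\end{theorem}

\begin{proof}
Let $G_0$ keep only the edges to true parents. Let $\hat e$ solve~\eqref{eq:err} on $G_0$, with the same disturbance and $\hat e(0)=0$. Fix $i\in S_2$, $j^*\in\mathcal P_i$ and $j\in\mathcal N_i\setminus\mathcal P_i$. We claim that, at all times,
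\begin{equation}
\hat e_{j^*}+u_{ij^*}-\hat e_j-u_{ij}\le u\Gamma.\label{eq:claim}
\end{equation}
First, $u_{ij^*}-u_{ij}\le u\min\{m,2\}$. Let $\pi^*$ and $\pi$ belong to walks on $G_0$ from $j^*$ and $j$ that give equality in Lemma~\ref{lem:walk}.

If $G$ is graded, group the edges of $G_0$ by the number of hops from their starting node to $S_1$. The group sums of $\pi_s$ are $\rho_s^{\ell}$ for some $\ell\le L$. Those of $\pi_s^*$ are $\rho_s^{\ell^*}$ for some $\ell^*\le L-1$. Merging nonnegative entries cannot decrease $\topm{\cdot}$, so
\[
\topm{\pi_s^*-\pi_s}\le\topm{(\pi_s^*,\pi_s)}\le\topm{(\rho_s^{L-1},\rho_s^L)}.
\]
Lemmas~\ref{lem:walk} and~\ref{lem:real} now give~\eqref{eq:claim}. For general $G$, we have $\hat e_{j^*}\le uK_m(L)$ by~\eqref{eq:over}. We also have $\hat e_j\ge-uL$, since a walk on $G_0$ crosses at most $L$ edges. Again~\eqref{eq:claim} follows.

Because $c_{ij}\ge\zeta>u\Gamma$, the deleted edges never attain the minimum in~\eqref{eq:err} along $\hat e$. Hence $\hat e$ is also a solution on $G$. Apply Lemma~\ref{lem:walk} to both $e$ and $\hat e$, once with a walk that gives equality for $e$, and once with a walk that does so for $\hat e$. The second walk reaches $S_1$ within $L$ jumps. We obtain $\hat e\le e\le\hat e+\mathcal E(\tau)$. Together with~\eqref{eq:ts} and~\eqref{eq:claim}, this gives $e_{j^*}+u_{ij^*}<e_j+c_{ij}+u_{ij}$ at $t_s$. So $j$ is not a current parent.
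\end{proof}

For the converse, put
\[
R=\max\{m,16\},\qquad\theta_m=\frac mR\cdot\frac{\sqrt R-2}{\sqrt R+2}.
\]
Then $\theta_1=1/48$, and $\theta_m\to1$ as $m\to\infty$. We say that \emph{no termination time works} if there is an initial state obeying Assumption~\ref{ass:init} such that, for every $t_s\in[0,T_s)$, some admissible disturbance makes identification incorrect at $t_s$.

\begin{theorem}\label{thm:nec}
Let $L\ge2$ and $0<u<1$.

(a) If $u\Gamma_m(L)>1$, there is a hop-count network of depth $L$ and gap $1$ on which no termination time works.

(b) If $u\theta_m(L-R)>1$, there is an acyclic network of depth $L$ and gap $1$, with weights in $\{1,2\}$ and out-degrees at most two, on which no termination time works.
\end{theorem}

\begin{proof}
(a) Take two directed chains of unit edges that share only their last node, the source. One starts at $j^*$ and has $L-1$ edges. The other starts at $j$ and has $L$ edges. Add a node $i$ with unit edges to $j^*$ and $j$, so that $c_{ij}=1$. Give $j^*$ the initial error $\chi>0$, and give all other nodes the initial error zero. By Lemma~\ref{lem:walk},
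\[
e_{j^*}-e_j=\chi\exp(-\tau)+\int_0^\tau\langle\pi_s^*-\pi_s,\mathbf u(\tau-s)\rangle\dd s,
\]
where $\pi_s^*=\rho_s^{L-1}$ and $\pi_s=\rho_s^L$ are supported on disjoint sets of edges.

Prescribe $u_{ij^*}(\tau)=u$ and, if $m\ge2$, also $u_{ij}(\tau)=-u$. By Lemma~\ref{lem:real}, there is $\tau_0>0$, independent of $\chi$, such that for each $\tau\ge\tau_0$ some admissible disturbance gives
\begin{equation}
e_{j^*}+u_{ij^*}>e_j+1+u_{ij}\label{eq:fail}
\end{equation}
at time $\tau$. Choose $\chi=\exp(\tau_0)$. For $\tau<\tau_0$, the zero disturbance then gives~\eqref{eq:fail}. In either case, $i$ selects the wrong parent $j$.

(b) Number the longer chain $L,L-1,\dots,0$, and add the edges $(k,k-2)$ of weight $2$. They have zero slack, so the depth and gap are unchanged.

Let $\varepsilon=2/\sqrt R\le1/2$. Define an integer-valued process $Y$ with $Y_0=0$, and put $Z_s=Y_s-(1+\varepsilon)s$. At a jump of $N$, let $Y$ increase by $1$ if $Z_{s-}\ge0$, and by $2$ otherwise. The drift of $Z^2$ is $1-2\varepsilon|Z|$ in the first case and $4-2(1-\varepsilon)|Z|$ in the second. Both are at most $4-2\varepsilon|Z|$. Hence $\int_0^{\tau_0}\Ex|Z_s|\dd s\le2\tau_0/\varepsilon$ for any $\tau_0>0$, and Markov's inequality gives
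\[
\int_0^{\tau_0}\Pb(|Z_s|<R/2)\dd s\ge\Big(1-\frac4{\varepsilon R}\Big)\tau_0=(1-\varepsilon)\tau_0.
\]

Take $\tau_0=(L-R)/(1+\varepsilon)$. Let the walk from $j$ follow $L-Y$ until it reaches node $1$ or $0$, and then go to the source. If $s\le\tau_0$ and $|Z_s|<R/2$, the walk has not yet reached these two nodes. It is then at one of at most $R$ nodes, and its node determines the selected edge. Therefore
\[
\int_0^{\tau_0}\topm{\pi_s}\dd s\ge\frac mR(1-\varepsilon)\tau_0=\theta_m(L-R).
\]
By Lemmas~\ref{lem:walk} and~\ref{lem:real}, for each $\tau\ge\tau_0$ an admissible disturbance on this branch alone gives $e_j(\tau)<-1$, and hence~\eqref{eq:fail}. Earlier times are handled as in (a).
\end{proof}

\begin{remark}\label{re:thresholds}
Rescaling the weights gives Theorem~\ref{thm:nec} for any $\zeta$. Over graded graphs of depth $L\ge2$ and gap $\zeta$, the threshold amplitude is therefore exactly $\zeta/\Gamma_m(L)$. Over all graphs, when $\theta_m(L-R)>1$, it lies between
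\[
\frac{\zeta}{L+2m\sqrt L+2}\quad\text{and}\quad\frac{\zeta}{\theta_m(L-R)}.
\]
Thus~\eqref{eq:old} has the optimal order even for one fault. Both bounds are asymptotic to $\zeta/L$ if $m\to\infty$ and $m=o(\sqrt L)$. In our examples, when $mu<1$, the node $j^*$ is the only true parent of $i$ for the disturbed weights at every instant. The failure therefore comes from the variation of the disturbance in time.
\end{remark}

\section{Numerical Example}\label{sec:ex}

The values in this section are evaluations of the formulas above; no simulation is involved. The experiment in~\cite{huang} uses a hop-count network with 13 nodes and the parameters $h=12$, $T_s=5$, $\gamma=2$ and $\chi_0\le12$. Take the largest possible depth, $L=12$. Condition~\eqref{eq:old} then requires $u<1/26\approx0.038$.

For one moving fault, \eqref{eq:gamma1} gives $\Gamma_1(12)\approx4.059$, so the exact threshold is about $0.246$. At $u=0.2$, the right side of~\eqref{eq:ts} exceeds $0.18$. Since $\tau(2.5)>23$ and $\Pb(N_{23}<12)<0.005$, every $t_s\in[2.5,5)$ gives correct identification.

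The difference grows with the depth. For hop-count networks with $L=10^4$, we have $\Gamma_1(L)<82$. One moving fault of amplitude $0.012$ is then tolerated, while~\eqref{eq:old} requires $u<5\cdot10^{-5}$.

\section{Conclusion}

We have studied how much the guarantees of~\cite{huang} improve when few edges are disturbed at a time. For a fixed number of faults, the termination threshold rises to order $\zeta/\sqrt L$ on graded graphs and stays at order $\zeta/L$ on general graphs. On hop-count networks, the worst-case error remains linear in $L$, with a slope of order $u\exp(-\Theta(1/(mu)))$. The sharp constant in this exponent is open, as is the effect of a limit on the speed of the faults.

\appendix

\textbf{Proof of Lemma~\ref{lem:poisson}:}
(a) For $|\xi|\le\pi$, the characteristic function of $N_s$ has modulus $\exp(-s(1-\cos\xi))\le\exp(-2s\xi^2/\pi^2)$. Fourier inversion gives $\rho_s(k)\le\sqrt{\pi/(8s)}$ and $|\rho_s(k+1)-\rho_s(k)|\le\pi/(4s)$. By unimodality, the positive increments of $\rho_s$ sum to its maximum.

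(b) For $k\le L-2$ and $s\in[k,k+1]$, the largest entry of $\rho_s^L$ is $\rho_s(k)$. For $s\ge L-1$, it is $\rho_s(L-1)$. Since $\rho_s(k)=-\partial_s\Pb(N_s\le k)$, the integral telescopes to
\begin{equation}
K_1(L)=1+\sum_{k=1}^{L-1}\rho_k(k)\le1+\sqrt{2L/\pi}.\label{eq:k1}
\end{equation}
Here we used Stirling's bound $\rho_k(k)\le(2\pi k)^{-1/2}$. Thus $K_m\le mK_1\le2m\sqrt L$.

For $s\le L/4$, the inequalities of Markov and Chebyshev give $\Pb(N_s\ge L)\le1/4$ and $\Pb(|N_s-s|\ge\sqrt L)\le1/4$. So at most $3\sqrt L$ entries of $\rho_s^L$ together carry mass at least $1/2$. For $m\le\sqrt L$, this gives $\topm{\rho_s^L}\ge m/(6\sqrt L)$. Integrating over $[0,L/4]$ proves the lower bound.

(c) The identity $\Gamma_1=1+K_1$ and~\eqref{eq:k1} give~\eqref{eq:gamma1}. In general, $K_m\le\Gamma_m\le2+mK_1$, which gives the asymptotic upper bound. For the lower bound, fix $0<\varepsilon<1/2$ and let $\varepsilon L\le s\le(1-\varepsilon)L$. For large $L$, the $m=o(\sqrt L)$ integers nearest to $s$ lie in $[0,L)$. By Stirling's formula, each has mass $(1+o(1))(2\pi s)^{-1/2}$, uniformly in $s$. Integrate, and then let $\varepsilon\to0$. \hfill$\square$

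\medskip
\textbf{Proof of Lemma~\ref{lem:barrier}:}
Put $\omega(s)=s-\beta(s)$. With braces denoting fractional parts, \eqref{eq:barrier} gives
\begin{equation}
\omega(s)=vs+9\sum_{k=1}^n10^k\Big\{\frac s{100^k}\Big\}-11\cdot10^n.\label{eq:omega}
\end{equation}
Let $W_d=\sup_{s\le d}(N_s-s)$. Doob's inequality gives $\Ex W_d^2\le4d$.

(a) By~\eqref{eq:omega}, $\omega(s)\le vs-1/v$. Hence
\[
M_s\le vs+(W_s-1/v)_+\le vs+vW_s^2/4,
\]
and $\Ex M_s\le2vs$. Also,
\[
A_T\ge\Ex N_T-\beta(T)=vT-11\cdot10^n\ge vT/2.
\]

Parts (b) and (c) rest on an overshoot estimate. Let $1\le d\le100^n$, and choose $l\in\{0,\dots,n\}$ with $y=\sqrt d/10^l\in[1,10)$. The terms of~\eqref{eq:omega} with $k\le l$ can rise by at most $10^{l+1}$ in total. The remaining terms, including $vs$, have total slope $10^{-l}$ and only downward jumps. Therefore, for $0\le s'-s\le d$,
\begin{equation}
\omega(s')-\omega(s)\le(10/y+y)\sqrt d\le11\sqrt d.\label{eq:holder}
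\end{equation}

For $I=[s,s+d)$ and integers $x\ge0$, define
\begin{align*}
Z_I&=\sup_{s'\in I}\big(N_{s'}-N_s-\beta(s')+\beta(s)\big),\\
g_I(x)&=\Ex(Z_I-x)_+.
\end{align*}
Almost surely, $M_{s+d}-M_s=(Z_I-D_s)_+$. Since $Z_I$ is independent of $D_s$,
\begin{equation}
A(I)=\Ex\,g_I(D_s).\label{eq:push}
\end{equation}
On the event $Z_I>x$, stop the process inside the supremum when it first exceeds $x$. Its value is then $x+1$. By the strong Markov property and~\eqref{eq:holder}, its expected further rise is at most $11\sqrt d+\Ex W_d\le13\sqrt d$. With $\mu=14\sqrt d$, we obtain
\[
g_I(x)\le\mu\,\Pb(Z_I>x)=\mu\big(g_I(x)-g_I(x+1)\big).
\]
Consequently,
\begin{equation}
g_I(x)\le\mu,\qquad g_I(x+1)\le(1-1/\mu)\,g_I(x).\label{eq:decay}
\end{equation}

(b) Suppose that $m^2\le d\le100^n$. By~\eqref{eq:decay}, $\sum_{x\ge0}g_I(x)\le\mu^2$ and $g_I\le\mu\le\mu^2/m$. So~\eqref{eq:dual} and~\eqref{eq:push} give $A(I)\le196\,d\,\Theta(s)/m$. If instead $d>100^n$, cover $[s,s+d)$ by at most $2d/100^n$ intervals of length $100^n$. Each has mean push at most $14\cdot10^n$ by~\eqref{eq:decay}. The total is at most $28vd$.

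(c) Let $s=a100^k$, $d=100^{k-1}$, and $I_l=[s+ld,s+(l+1)d)$ for $0\le l<100$. If $s>0$, the barrier jumps by at least $9\cdot10^k=90\sqrt d$ at $s$. If $s=0$, then $D_s=11\cdot10^n$. In both cases, $D_s\ge90\sqrt d$ almost surely.

By~\eqref{eq:barrier}, the barrier has the same increments inside every $I_l$. Hence all the $g_{I_l}$ equal one function $g$. Moreover,
\[
\beta(s+90d)-\beta(s)=90d-90\sqrt d.
\]
Put $U=N_{s+90d}-N_s-90d$. Restricting the supremum that defines $M$ to $I_{90}$ gives
\[
M_{s+100d}-M_s\ge\big(Z_{I_{90}}+U+90\sqrt d-D_s\big)_+.
\]
The variables $Z_{I_{90}}$, $U$ and $D_s$ are independent, and $\Ex U=0$. Jensen's inequality in $U$, followed by~\eqref{eq:decay} and~\eqref{eq:push}, yields
\[
A(I)\ge\Ex\,g(D_s-90\sqrt d)\ge\exp(90/14)\,A(I_0).
\]
Since $\exp(90/14)>200$, the claim follows. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:log}:}
We bound the entropy of the push from below and from above.

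\emph{Lower bound.} For $0\le k\le n$, divide $[0,T)$ into intervals $I$ of length $100^k$ and put
\[
H_k=\sum_IA(I)\ln\frac{A(I)}{56v\,|I|},
\]
with $0\ln0=0$. Jensen's inequality and Lemma~\ref{lem:barrier}(a) give
\[
H_n\ge A_T\ln\frac{A_T}{56vT}\ge-A_T\ln112\ge-5A_T.
\]
The function $\psi(y)=y\ln y-y+1$ is nonnegative and decreases on $[0,1]$. Splitting an interval $I$ with $A(I)>0$ into its hundredths $I_l$ increases the sum by
\[
\frac{A(I)}{100}\sum_{l=0}^{99}\psi\Big(\frac{100A(I_l)}{A(I)}\Big)\ge\frac{A(I)}{100}\,\psi\Big(\frac12\Big)\ge\frac{A(I)}{1000}.
\]
Here Lemma~\ref{lem:barrier}(c) was applied to the term $l=0$. Thus $H_{k-1}\ge H_k+A_T/1000$ for $1\le k\le n$, and
\begin{equation}
H_{n_0}\ge(q/1000-5)A_T.\label{eq:entropy}
\end{equation}

\emph{Upper bound.} Let $d=100^{n_0}\ge m^2$. For $l\ge0$, put $J_l=[ld,(l+1)d)$ and
\[
f_l=\frac{A(J_l)}d,\qquad F_l=28v+\frac{196}{md}\int_{J_l}\Theta(s)\dd s.
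\]
Put also $F_{-1}=28v$. We claim that, for $-1\le l<l'$,
\begin{equation}
f_{l+1}+\dots+f_{l'}\le(l'-l+1)F_l.\label{eq:max}
\end{equation}
For $l=-1$, this follows from Lemma~\ref{lem:barrier}(a). For $l\ge0$, an interval of length $(l'-l+1)d$ starting at any $s\in J_l$ covers $J_{l+1},\dots,J_{l'}$. Apply Lemma~\ref{lem:barrier}(b) to this interval and average over $s$.

For $\lambda>28v$, let $B_\lambda=\{0\le l<T/d:F_l>\lambda\}$. If $0\le l<T/d$ and $f_l>2\lambda$, then $l-1\in B_\lambda$ by~\eqref{eq:max}. Let $\{a,\dots,b\}$ be a maximal run of consecutive indices in $B_\lambda$. Then $F_{a-1}\le\lambda$, so~\eqref{eq:max} gives
\[
f_a+\dots+f_{b+1}\le(b-a+3)\lambda\le3(b-a+1)\lambda.
\]
Summing over the runs yields
\[
\sum_{l<T/d,\ f_l>2\lambda}f_l\le3\lambda|B_\lambda|.
\]
Divide by $\lambda$ and integrate over $\lambda>28v$ to get
\[
\sum_{l<T/d}f_l\Big(\ln\frac{f_l}{56v}\Big)_+\le3\sum_{l<T/d}(F_l-28v).
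\]
After multiplication by $d$, this shows that $H_{n_0}\le(588/m)\int_0^T\Theta(s)\dd s$. Together with~\eqref{eq:entropy}, it proves the lemma. \hfill$\square$

\end{document}
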